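\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Ent}{\mathrm{Ent}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title[Removing the multiplicative term on loop spaces]{Removing the multiplicative term on loop spaces: a necessary and sufficient condition for the logarithmic Sobolev inequality}
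\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brownian loops in a closed Riemannian manifold satisfy a logarithmic Sobolev inequality for a \textit{carr\'e du champ} with multiplicative term. For simply connected manifolds and the Levi-Civita gradient, we characterise the metrics for which this term can be removed. When the holonomy group is $SO(n)$, they are exactly those whose Ricci curvature has positive integral along every geodesic segment of some fixed length.
\end{abstract}

\maketitle

This paper decides when a term of order zero can be removed from the logarithmic Sobolev inequality for Brownian loops in a closed, simply connected manifold. Our starting point is the work of Roberto and Zegarlinski \cite{RZa}, who studied the form
$$
\Gamma^W(f)=\Gamma(f)+W^2f^2
$$
with a view to hypercontractivity \cite{RZb}. Inequalities for $\Gamma^W$ are easier to come by than inequalities for $\Gamma$, but it is the logarithmic Sobolev inequality for $\Gamma$ that is equivalent to hypercontractivity. Loop spaces are the classical instance of this gap.

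Let $M$ be a closed connected Riemannian manifold of dimension $n\geq2$, and $p_t$ the heat kernel of $\frac12\Delta$. Denote by $\mathbb P_x$ the law of Brownian motion started at $x$, and by $\mu^T_{x,y}$ that of the Brownian bridge from $x$ to $y$ in time $T$. The path is $\gamma$, its filtration is $(\cF_t)$, its horizontal lift for the Levi-Civita connection is $U_t\colon\R^n\to T_{\gamma_t}M$, and its anti-development is $b$. For a smooth cylindrical function $F=f(\gamma_{t_1},\dots,\gamma_{t_k})$, put
$$
D_hF:=\sum_i U_{t_i}^{-1}\nabla_if\cdot h_{t_i},\qquad \Gamma(F):=\sum_h(D_hF)^2 .
$$
The last sum runs over an orthonormal basis of $H^1_0([0,T],\R^n)$ for the norm $\|\dot h\|_2$. The form $\int\Gamma(F)\,d\mu^T_{x,y}$ is closable \cite{DR}, and we call $\mathcal D$ the domain of its closure. With $\mu=\mu^T_{x,x}$, the inequality under study is
\begin{equation}\label{eq:lsi}
\Ent_\mu(F^2):=\int F^2\log\frac{F^2}{\mu(F^2)}\,d\mu\leq C\int\Gamma^W(F)\,d\mu,\qquad F\in\mathcal D .
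\end{equation}

Gross \cite{gross} proved \eqref{eq:lsi} with an unbounded $W$ on compact Lie groups, for the gradient given by a flat connection. Aida \cite{aida96} and Gong and Ma \cite{GM} did the same on all closed manifolds. Whether one may take $W=0$ depends on the metric. Eberle \cite{eberle} found simply connected manifolds, of constant negative curvature near a closed geodesic, for which even the Poincar\'e inequality fails. Chen, Li and Wu obtained a weak Poincar\'e inequality under positive Ricci curvature \cite{CLW11}, and the Poincar\'e inequality on hyperbolic space \cite{CLW10}, where \eqref{eq:lsi} fails for $W=0$ \cite{hyp}. Very recently Lin and Wu \cite{LW} established \eqref{eq:lsi} with $W=0$ on round spheres. We know of no earlier necessary and sufficient condition, even for surfaces.

To state ours, assume that $M$ is simply connected and fix an orthonormal frame $u_0$ at $x$. Let $P$ be the set of frames obtained from $u_0$ by parallel transport. It is a compact principal bundle whose structure group is the holonomy group $G\subset SO(n)$, see \cite{KN}. For $a\in\R^n$, let $H_a$ be the standard horizontal vector field on $P$ and $\Phi^a_s$ its flow, which transports a frame $u$ along the geodesic with initial velocity $ua$. For $u\in P$, set
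$$
R_u(\xi,\xi'):=u^{-1}R(u\xi,u\xi')u,\qquad J_u(a)\xi:=R_u(\xi,a)a,\qquad \Ric_u\xi:=\sum_iR_u(\xi,e_i)e_i ,
$$
where $(e_i)$ is an orthonormal basis. The matrices $R_u(\xi,\xi')$ lie in the Lie algebra of $G$. The Jacobi operator $J_u(a)$ is symmetric, and the sign is chosen so that it is non-negative on the round sphere.

Here is the main result.

\begin{theorem}\label{th:main}
Let $M$ be closed and simply connected, let $x\in M$, $T>0$ and $\mu=\mu^T_{x,x}$. Then these four statements are equivalent.

\smallskip
$(i)$ For every unit vector $a\in\R^n$ there are a symmetric matrix $Q\geq0$ and $\ell>0$ such that
$$
\int_0^\ell\tr\big(QJ_{\Phi^a_s(u)}(a)\big)\,ds>0\qquad\text{for all }u\in P .
$$

$(ii)$ For every unit vector $a\in\R^n$ and every $\Phi^a$-invariant probability measure $\mathfrak m$ on $P$, the matrix $\int J_u(a)\,\mathfrak m(du)$ has a positive eigenvalue.

\smallskip
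$(iii)$ Inequality \eqref{eq:lsi} holds for some $C$ and some bounded $W$.

\smallskip
$(iv)$ Inequality \eqref{eq:lsi} holds for some $C$ and $W=0$.
\end{theorem}

\begin{remark}
In particular the validity of $(iv)$, that is, hypercontractivity of the Ornstein--Uhlenbeck semi-group on loops, depends neither on $x$ nor on $T$. Nothing is lost by assuming $M$ simply connected: otherwise the indicators of homotopy classes violate $(iv)$.

The main point is the necessity of $(i)$. It cannot be obtained by trapping loops near a stable geodesic as in \cite{eberle}, because a geodesic along which the curvature has non-positive average may still have conjugate points at bounded intervals. Our proofs are probabilistic and do not use the iterated operator $\Gamma_2^W$ of \cite{RZa}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Conditions $(i)$ and $(ii)$ are unchanged when the metric is multiplied by a constant, so we may take $T=1$.

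Integrating $(i)$ against $\mathfrak m$ gives $(ii)$. Conversely, under $(ii)$ and for fixed $a$, the matrices $\int J_u(a)\,\mathfrak m(du)$ form a compact convex set disjoint from the cone of non-positive matrices. Hence there is $Q\geq0$ with $\int\tr(QJ_u(a))\,\mathfrak m(du)>0$ for all invariant $\mathfrak m$. If no $\ell$ were suitable in $(i)$, the occupation measures of offending orbit segments would accumulate, as $\ell\to\infty$, at an invariant measure violating this inequality.

Clearly $(iv)$ implies $(iii)$. For the converse, the Dirichlet form is irreducible because $M$ is simply connected \cite{aida98}, and for an irreducible conservative Dirichlet form a defective logarithmic Sobolev inequality implies a tight one \cite{wang}.

The implications $(i)\Rightarrow(iii)$ and $(iii)\Rightarrow(ii)$ are Theorems \ref{th:suff} and \ref{th:nec} below.
\end{proof}

The condition becomes explicit once $G$ is known. Call a continuous function $k$ on the unit tangent bundle \emph{positive in the mean} if, for some $\ell>0$, every unit speed geodesic $c$ satisfies $\int_0^\ell k(c'(s))\,ds>0$.

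\begin{corollary}\label{cor}
Let $M$ be closed and simply connected.

$(a)$ If the Ricci curvature is positive in the mean, then $(iv)$ holds. When $G=SO(n)$, and in particular when $n=2$, the converse is true.

$(b)$ Suppose that $n\geq4$ and $G=U(n/2)$, and let $K_{\mathbb C}$ be the holomorphic sectional curvature. Then $(iv)$ holds if and only if $\theta K_{\mathbb C}+(1-\theta)(\Ric-K_{\mathbb C})$ is positive in the mean for some $\theta\in[0,1]$.

$(c)$ If $(iv)$ holds, then the total scalar curvature is positive. For an Einstein metric, $(iv)$ is therefore equivalent to the positivity of the Einstein constant.
\end{corollary}

\begin{example}
The logarithmic Sobolev inequality fails for Ricci-flat K3 surfaces. It also fails for the convex surface $x_1^2+x_2^2+x_3^4=1$, whose curvature vanishes along the equator. It holds for the surface $(x_1^2+x_2^2)^2+x_3^2=1$, whose curvature is positive except at the poles. Since positivity in the mean is an open condition, it still holds after a small perturbation making the curvature negative near the poles.
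\end{example}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency in $(a)$ is the case $Q=I$ of $(i)$. In $(b)$, take $Q$ equal to $\theta$ on the line spanned by $\mathrm ia$ and to $1-\theta$ on its orthogonal complement.

For necessity, let $G_a$ be the stabiliser of $a$. Its action on $P$ commutes with $\Phi^a$, and $J_{uk}(a)=k^{-1}J_u(a)k$ for $k\in G_a$. So the matrix $Q$ in $(i)$ may be averaged over $G_a$. Only its compression to $a^\perp$ matters, since $J_u(a)a=0$. This compression is now scalar in case $(a)$, and scalar on each of $\R\,\mathrm ia$ and $(\mathbb Ca)^\perp$ in case $(b)$. In both cases $G$ is transitive on the unit sphere, so every unit speed geodesic lifts to an orbit of $\Phi^a$. The claims follow.

For $(c)$ we use an averaging argument of Simons \cite{simons}. The normalised volume $\mathfrak m$ of $P$ is invariant under $G$ and under all the flows $\Phi^a$. The tensor $\bar R=\int R_u\,\mathfrak m(du)$ is $G$-invariant and takes values in the Lie algebra of $G$. By Cartan's theorem it is the curvature tensor of a simply connected symmetric space. If the total scalar curvature of $M$ is non-positive, this space has a Euclidean or a non-compact factor. A unit vector $a$ tangent to that factor satisfies $\bar R(\cdot,a)a\leq0$, which contradicts $(ii)$.
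\end{proof}

\bigskip

We turn to sufficiency, and first recall some facts that can be found in \cite{hsu}. Let $T\leq1$, $\mu=\mu^T_{x,y}$ and $U_0\in P$. We write $\Ric$ for $\Ric_{U_t}$. The operator $\Gamma$ does not depend on $U_0$ and is invariant under time reversal. If the path is frozen outside an interval, $F$ becomes a cylindrical function of a shorter bridge, whose \textit{carr\'e du champ} is at most $\Gamma(F)$.

Call a probability measure $\nu=F^2\mu$ \emph{regular} if $F$ is cylindrical and positive. Let $\E$ denote expectation under $\nu$ and $\E_t$ conditional expectation given $\cF_t$, and put
$$
\cH:=\Ent_\mu(F^2),\qquad \cI:=\E\,\Gamma(\log F^2)=4\int\Gamma(F)\,d\mu .
$$
On $\cF_t$, $t<T$, the density of $\mu$ with respect to $\mathbb P_x$ is $p_{T-t}(\gamma_t,y)/p_T(x,y)$. It is bounded above and below, uniformly in $x$ and $y$. Under $\nu$ we have $db=dB+v\,dt$, where $B$ is a Brownian motion. When $\nu=\mu$ the drift is $g_t:=U_t^{-1}\nabla\log p_{T-t}(\gamma_t,y)$, and $\int_0^T|g|\,dt$ is integrable. In general $v-g$ is bounded and $\cH=\frac12\E\int_0^T|v-g|^2dt$, while the entropy of $\nu$ relative to $\mathbb P_x$ on $\cF_t$ is $\frac12\E\int_0^t|v|^2dr$.

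Let $h$ be adapted, with $h_0=0$ and $\dot h$ bounded. Put
$$
q_t:=\int_0^tR_{U}(h,\circ\,db),\qquad b^\varepsilon:=\int_0^\cdot e^{\varepsilon q}\,db+\varepsilon\int_0^\cdot\big(\dot h+\tfrac12\Ric\,h\big)\,dt .
$$
The development of $b^\varepsilon$ has derivative $U_th_t$ at $\varepsilon=0$. Differentiating Girsanov's formula gives the integration by parts formula of Bismut and Driver \cite{bismut,driver,FM}: for cylindrical $f$,
\begin{equation}\label{eq:ibp}
\int D_hf\,d\mathbb P_x=\int f\Big(\int\big(\dot h+\tfrac12\Ric\,h\big)\cdot db\Big)\,d\mathbb P_x .
\end{equation}

As in \cite{fang,CHL}, this identifies the drift. Take for $f$ the density of $\nu$ on $\cF_{t'}$, with $t'$ close to $T$, and let $\Sigma_t:=\sum_{t_i>t}U_{t_i}^{-1}\nabla_i\log F^2$. Since $\dot h$ is arbitrary, \eqref{eq:ibp} yields $v_t=\E_t[\Sigma_t+g_{t'}-\frac12\int_t^{t'}\Ric\,v\,dr]$ for almost every $t<t'$. Now $\Gamma(\log F^2)=\int_0^T|\Sigma_t-\bar\Sigma|^2dt$, where $\bar\Sigma$ is the time average of $\Sigma$. Setting $w_t:=\E_t[\Sigma_t-\bar\Sigma]$, we get
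\begin{equation}\label{eq:dec}
v_t=w_t+m_t+\frac12\int_0^t\Ric\,v\,dr,\qquad \E\int_0^T|w|^2dt\leq\cI ,
\end{equation}
where $(m_t)_{t<T}$ is a $\nu$-martingale and each $m_t$ is square integrable.

The next statement is a variant of the inequality of Gong and Ma \cite{GM}. What we need is that the constant $C_0$ is uniform in $T$.

\begin{proposition}\label{prop:W}
There is a constant $C_0$, depending only on $M$, with the following property. For $T\leq1$ and $x,y\in M$ there is a functional $W$ of the bridge such that every regular $\nu$ satisfies $\cH\leq C_0(\cI+\E W^2)$, and
$$
\sup_{x,y}\int e^{W^2/C_0}\,d\mu^T_{x,y}<\infty .
$$
\end{proposition}

\begin{proof}
Here $C$ depends only on $M$, and $C_T$ may also depend on $T$. Let $V(p)=\vartheta(d(p,y))\exp_p^{-1}y$, where $\vartheta$ is a fixed smooth cut-off, equal to $1$ near $0$ and supported below the injectivity radius. Put
$$
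\rho_t:=d(\gamma_t,y),\qquad \chi_t:=U_t^{-1}V(\gamma_t),\qquad K_t:=I+U_t^{-1}(\nabla V)U_t-\tfrac{T-t}2\Ric .
$$
Since $\nabla V(y)=-I$, we have $|K_t|\leq C(\rho_t+T-t)$. For $s\leq1$ one has $|\nabla\log p_s|\leq C/s$ everywhere \cite{hsu}, and $|\nabla(\log p_s+d^2/2s)|\leq C$ near the diagonal \cite{BA}. Hence
\begin{equation}\label{eq:g}
\Big|g_t-\frac{\chi_t}{T-t}\Big|\leq C\Big(1+\frac{\rho_t^2}{T-t}\Big).
\end{equation}
We define
$$
W^2:=1+\int_0^T\Big(\rho_t^4+\Big|\int_t^TK\,db\Big|^2\Big)\frac{dt}{(T-t)^2} .
$$

As $\chi_T=0$, It\^o's formula gives $\E_t\int_t^TU^{-1}(\nabla V)Uv\,dr=-\chi_t+O(T-t)$. By \eqref{eq:dec},
$$
\E_t\int_t^Tv\,dr=(T-t)(v_t-w_t)+\E_t\int_t^T\Big(w_r+\frac{T-r}2\Ric\,v_r\Big)dr .
$$
Adding the two identities, we obtain
$$
v_t-\frac{\chi_t}{T-t}=w_t+\frac1{T-t}\,\E_t\Big[\int_t^TK\,db-\int_t^Tw\,dr\Big]+O(1).
$$
By \eqref{eq:g} and the inequalities of Jensen and Hardy, $\E\int_0^T|v-g|^2dt\leq C(\cI+\E W^2)$. This is the first claim.

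Now let $\nu$ be any probability measure with bounded density with respect to $\mu$, and let $\cH$ be its relative entropy. Then $db=dB+(g+v')\,dt$ with $\E\int_0^T|v'|^2dt\leq2\cH$, see \cite{follmer}. Both $|K_t|^2/(T-t)$ and $|K_tg_t|^2$ are at most $C(1+\rho_t^4/(T-t)^2)$. So It\^o's isometry and Hardy's inequality give
$$
\E W^2\leq C\Big(1+\cH+\E\int_0^T\frac{\rho_t^4}{(T-t)^2}\,dt\Big).
$$
The part $t\leq T/2$ of the integral is at most $C_T$. On $[0,T/2]$ the reversed path has entropy at most $\cH+C_T$ relative to $\mathbb P_y$, so its drift $\check v$ satisfies $\E\int_0^{T/2}|\check v|^2ds\leq2\cH+C_T$. Embed $M$ in a Euclidean space. By It\^o's formula, $\rho_{T-s}\leq C(|\mathcal M_s|+s+\int_0^s|\check v|)$, where $\mathcal M$ is a martingale with $\E|\mathcal M_s|^4\leq Cs^2$. Since $\rho$ is bounded, it follows that
$$
\E\rho_{T-s}^4\leq Cs^2+C\,\E\Big(\int_0^s|\check v|\,dr\Big)^2 .
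$$
A last use of Hardy's inequality gives $\E W^2\leq C_0\cH+C_T$ for $C_0$ large. Take $d\nu/d\mu$ proportional to $\exp(\min(W^2,k)/C_0)$ and let $k\to\infty$ to get the second claim.
\end{proof}

Curvature enters through the following estimate. It is a $U$-bound in the sense of Hebisch and Zegarlinski \cite{HZ} (see also \cite{RZb}), obtained by completing a square along the variations used in Myers' theorem.

\begin{proposition}\label{prop:U}
Assume $(i)$. Let $0<\tau<T\leq1$ and $\varepsilon>0$. There is a constant $C$ such that, for all $x,y$ and every regular $\nu$, the entropy of $\nu$ relative to $\mu^T_{x,y}$ on $\cF_\tau$ is at most $\varepsilon\cH+C(1+\cI)$.
\end{proposition}

\begin{proof}
Given a unit vector $a$, scale $Q$ so that the integral in $(i)$ exceeds $\ell$ on $P$, and put $\varphi(u):=\int_0^\ell(1-s/\ell)\tr(QJ_{\Phi_s^a(u)}(a))\,ds$. Then $\tr(QJ_u(a))+H_a\varphi(u)>1$ on $P$, and this persists for nearby $a$ with the same $Q$ and $\varphi$. By compactness, there are finitely many pairs $(Q,\varphi)$ such that each $\bar v\in\R^n$ satisfies, for one of them,
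\begin{equation}\label{eq:cob}
\tr(QJ_u(\bar v))+|\bar v|\,H_{\bar v}\varphi(u)\geq|\bar v|^2,\qquad u\in P .
\end{equation}

Consider an interval $I=[t_0,t_0+\delta]\subset(0,T)$ and a square integrable $\cF_{t_0}$-measurable vector $\bar v$. Set
$$
\alpha:=\E|\bar v|^2,\qquad \omega:=\delta^{-2}+\delta^{-1}\E\int_I|v-\bar v|^2dt .
$$
We claim that, for $\delta$ smaller than a constant depending on $M$,
\begin{equation}\label{eq:claim}
\alpha\leq C(\omega+\delta^{-2}\cI).
\end{equation}
Choose $(Q,\varphi)$ measurably in $\bar v$ so that \eqref{eq:cob} holds. Let $\phi(t)=\sqrt\delta\sin(\pi(t-t_0)/\delta)$ on $I$ and $\phi=0$ elsewhere, and take $h=\phi\,Q^{1/2}e_i$. Put $j:=\int\dot h\cdot db$ and $j':=\frac12\int\Ric\,h\cdot db$. Since $b^\varepsilon=b$ up to time $t_0$, the differentiation leading to \eqref{eq:ibp} also applies to $fj$, with
$$
D_hj=\int\dot h\cdot\big(\dot h+\tfrac12\Ric\,h\big)\,dt+\int\dot h\cdot q\,db .
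$$
Taking for $f$ the density of $\nu$ as above, we find
$$
\E D_hj=\E\big[j(j+j'-D_h\log F^2)\big]\geq-\tfrac14\E\big[(j'-D_h\log F^2)^2\big].
$$
As $\E j'^2\leq C\delta^3(\alpha+\omega)$, this gives
$$
-\E\int_I\dot h\cdot qv\,dt\leq C\big(1+\cI+\delta^3(\alpha+\omega)\big).
$$
Let $\bar q_t:=\int_{t_0}^tR_U(h,\bar v)\,dr$. Then $|\bar q_t|\leq C\delta^{3/2}|\bar v|$ and $\E|q_t-\bar q_t|^2\leq C\delta^3\omega$. Replacing $qv$ by $\bar q\bar v$ on the left therefore costs at most $C\delta^2\sqrt{\omega(\alpha+\omega)}$. Moreover $-\int_I\dot h\cdot\bar q\bar v\,dt=\int_Ih\cdot J_{U_t}(\bar v)h\,dt$. Summing over $i$ and using $\delta^2\omega\geq1$, we get
$$
\E\int_I\phi^2\tr(QJ_{U_t}(\bar v))\,dt\leq C\big(\cI+\delta^3\alpha+\delta^2\sqrt{\omega(\alpha+\omega)}\big).
$$
It\^o's formula for $\phi^2\varphi(U_t)$, which vanishes at both ends of $I$, shows that $\int_I\phi^2H_{\bar v}\varphi(U_t)\,dt$ has $L^2(\nu)$ norm at most $C\delta^2\sqrt\omega$. Since $\int\phi^2dt=\delta^2/2$, inequality \eqref{eq:cob} yields
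$$
\alpha\leq C\big(\delta^{-2}\cI+\delta\alpha+\sqrt{\omega(\alpha+\omega)}\big),
$$
and \eqref{eq:claim} follows.

It remains to choose $I$ and $\bar v$. Fix $\tau<\tau_1<\tau_2<T$. Constants may now depend on these times, but not on $\delta$. Let $\mathcal S:=1+\cH+\cI$. We have $\E\int_0^{\tau_2}|v|^2dt\leq C\mathcal S$. Since $\E|m_t|^2$ is non-decreasing, \eqref{eq:dec} gives $\E|m_{\tau_1}|^2\leq C\mathcal S$. Cut $[\tau,\tau_1]$ into intervals of equal length $\delta$. Martingale increments are orthogonal, so one of these intervals, $I=[t_0,t_0+\delta]$, satisfies $\E|m_{t_0+\delta}-m_{t_0}|^2\leq C\delta\mathcal S$.

Take $\bar v:=m_{t_0}+\frac12\int_0^{t_0}\Ric\,v\,dr$. By \eqref{eq:dec}, $\omega\leq\delta^{-2}+3\delta^{-1}\cI+C\delta\mathcal S$. Thus \eqref{eq:claim} gives
$$
\alpha\leq C\delta\cH+C\delta^{-2}(1+\cI).
$$
For $t\leq t_0$ we have $v_t=w_t+\E_t[\bar v-\frac12\int_t^{t_0}\Ric\,v\,dr]$. Gronwall's lemma, applied backwards from $t_0$, gives $\E\int_0^{t_0}|v|^2dt\leq C(\cI+\alpha)$. The entropy to be estimated is at most $\frac12\E\int_0^\tau|v|^2dt+C$, so it suffices to take $\delta$ small.
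\end{proof}

Proposition \ref{prop:U} says nothing near the time at which the loop closes. However, we are free to close it where $\nu$ gives little weight to the multiplicative term.

\begin{theorem}\label{th:suff}
Let $M$ be closed and simply connected, and let $\mu=\mu^1_{x,x}$. If $(i)$ holds, then \eqref{eq:lsi} holds with $W=1$.
\end{theorem}

\begin{proof}
By approximation it is enough to show that $\cH\leq C(1+\cI)$ for regular $\nu$. Cut $[1/3,2/3]$ into a fixed number $k\geq4C_0^2$ of equal intervals. Let $W_l$ be the functional of Proposition \ref{prop:W} for the piece of path over the $l$-th interval. Under $\mu$, given their endpoints, these pieces are independent bridges. Hence $\int\exp(\sum_lW_l^2/C_0)\,d\mu<\infty$, and the entropy inequality gives $\sum_l\E W_l^2\leq C_0\cH+C$. So one of the intervals, say $[t_1,t_2]$, satisfies $C_0\E W_l^2\leq\cH/4+C$.

By the chain rule, $\cH=\cH_1+\cH_2+\cH_3$. Here $\cH_1$ is the relative entropy of $\gamma|_{[t_2,1]}$, $\cH_2$ is the mean conditional relative entropy of $\gamma|_{[0,t_1]}$ given $\gamma|_{[t_2,1]}$, and $\cH_3$ is that of $\gamma|_{[t_1,t_2]}$ given the rest of the path. The conditional laws of $\gamma|_{[0,t_2]}$ and of $\gamma|_{[t_1,t_2]}$ are regular, and their Fisher informations have mean at most $\cI$.

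Proposition \ref{prop:U} with $\varepsilon=1/4$, applied to the reversed loop, bounds $\cH_1$ by $\cH/4+C(1+\cI)$. Applied to the conditional law of $\gamma|_{[0,t_2]}$, whose mean entropy is $\cH_2+\cH_3\leq\cH$, it gives the same bound for $\cH_2$. Proposition \ref{prop:W} gives it for $\cH_3$. Only finitely many intervals occur, so $C$ does not depend on $\nu$. Therefore $\cH\leq\frac34\cH+C(1+\cI)$.
\end{proof}

\bigskip

Finally we show that the condition cannot be weakened. We force the loop to follow, at a high speed $N$, a closed curve which is a geodesic most of the time. The restoring force is stiff at high frequencies. This suppresses the instability caused by conjugate points, and costs little because $\Gamma$ gives little weight to high frequencies. At frequency zero the force is tuned to the one that the averaged curvature would exert by itself, so that the terms of order $N^2$ in the energy almost cancel.

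\begin{theorem}\label{th:nec}
Let $M$ be closed and simply connected, and let $\mu=\mu^1_{x,x}$. Suppose that $(ii)$ fails. For every $\varepsilon\in(0,1/2)$ there are functions $F_N\in\mathcal D$ with $\mu(F_N^2)=1$ and
$$
\liminf_{N\to\infty}\frac{\Ent_\mu(F_N^2)}{N^2}\geq\frac18,\qquad \limsup_{N\to\infty}\frac1{N^2}\int\Gamma(F_N)\,d\mu\leq C_n\varepsilon^2,
$$
where $C_n$ depends only on $n$. In particular $(iii)$ fails.
\end{theorem}

\begin{proof}
\emph{The averaged curvature.} There are a unit vector $a_0$ and a $\Phi^{a_0}$-invariant probability measure $\mathfrak m$ such that $\bar R:=\int R_u\,\mathfrak m(du)$ satisfies $\bar R(\cdot,a_0)a_0\leq0$. These properties survive averaging $\mathfrak m$ over the stabiliser $G_{a_0}$, so we assume that $\bar R$ is $G_{a_0}$-invariant. Choose the orthonormal basis $(e_i)$ so that $\bar R(e_i,a_0)a_0=-\lambda_i^2e_i$, with $\lambda_i\geq0$.

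The vector $\xi:=\sum_{\lambda_i=0}\bar R(e_i,a_0)e_i$ is fixed by $G_{a_0}$. When $\lambda_i=0$, the skew matrix $\bar R(e_i,a_0)$ lies in the Lie algebra of $G$ and kills $a_0$, so it kills $\xi$. Hence $|\xi|^2=-\sum_{\lambda_i=0}e_i\cdot\bar R(e_i,a_0)\xi=0$.

Let $A$ be the diagonal matrix with entries $A_i=\lambda_i$ if $\lambda_i>0$, and $A_i=\varepsilon$ otherwise. Put $\bar\Theta_i:=A_i^{-1}\bar R(e_i,a_0)$. Then $\bar\Theta_ia_0=-\lambda_ie_i$. Since $\xi=0$, we obtain
\begin{equation}\label{eq:alg}
|\bar\Theta_ia_0+Ae_i|\leq\varepsilon,\qquad \sum_i\bar\Theta_i^2a_0=\sum_i\bar R(a_0,e_i)e_i=\int\Ric_ua_0\,\mathfrak m(du).
\end{equation}

\smallskip
\emph{The reference curve.} Any two points of $P$ are joined by a piecewise smooth horizontal curve of uniformly bounded length. Indeed, the orbit theorem \cite{sussmann} gives such a bound between $u_0$ and a neighbourhood of any point, and $P$ is compact (see also \cite{wilkins}).

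Approximate $\mathfrak m$ by a finite convex combination of ergodic measures. For each of them take a long segment of a generic orbit, with length proportional to its weight. Join these segments into a closed horizontal curve through $u_0$ by connections of bounded length, and reparametrise the curve so that it comes smoothly to rest at each corner. We get a smooth periodic curve $u(s)$ in $P$ with $u(0)=u_0$ and $u'=H_{a(s)}(u)$. Here $|a|\leq1$, and $a(s)=a_0$ outside an arbitrarily small fraction of the period. Writing $\langle\cdot\rangle$ for the mean over a period, $\langle R_u\rangle$ is arbitrarily close to $\bar R$.

Put $\cT_s(z):=R_{u(s)}(z,a(s))$ and $\Theta_i:=A_i^{-1}\langle\cT(e_i)\rangle$. By \eqref{eq:alg} we can arrange that
\begin{equation}\label{eq:tune}
\big\langle|a-a_0|^2\big\rangle\leq\varepsilon^2,\qquad|\Theta_ia_0+Ae_i|\leq2\varepsilon,\qquad\Big|\sum_i\Theta_i^2a_0-\langle\Ric_ua\rangle\Big|\leq\varepsilon .
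\end{equation}
The curve is now fixed, and $c$ denotes its projection to $M$. Constants may depend on it and on $\varepsilon$. The symbol $o(1)$ refers to $N\to\infty$, and $\lesssim$ means at most a constant times a power of $\log N$ times the right-hand side.

\smallskip
\emph{The test function.} Let $\zeta(s,p)\in\R^n$ be smooth on $\R\times M$, periodic in $s$, and equal to $u(s)^{-1}\exp_{c(s)}^{-1}p$ in the tube where $d(p,c(s))$ is less than half the injectivity radius. Take $U_0=u_0$ and put
$$
z_t:=\zeta(Nt,\gamma_t),\qquad\sigma_t:=d\zeta(Nt,\cdot)\circ U_t,\qquad\Lambda:=N^{1/4},\qquad\beta:=N^{-1/2}.
$$
Periodic functions such as $a$ and $\cT$ will always be evaluated at $s=Nt$. We split $z$ into a slow part $\beta Z$ and a fast part $\tilde Z$, and define a restoring force $\eta$, by the linear system
\begin{equation}\label{eq:sys}
z=\beta Z+\tilde Z,\qquad\eta=\beta^2AZ+\Lambda\tilde Z,\qquad Z_t=z_t+N\int_0^t(\eta-\beta AZ)\,dr .
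\end{equation}
Solving it gives
$$
\eta=A'z+\Lambda'(z-\bar z),\qquad\bar z_t:=\int_0^tN\kappa e^{-N\kappa(t-r)}z_r\,dr,
$$
with the diagonal matrices
$$
\kappa=\beta(\Lambda+(1-\beta)A),\qquad A'=\beta\Lambda\kappa^{-1}A,\qquad\Lambda'=(1-\beta)\Lambda+\beta^2A-A' .
$$
Thus $A'=A+o(1)$, $\Lambda'=O(N^{1/4})$, and the entries of $N\kappa$ are equivalent to $N^{3/4}$.

Consider the adapted function on $M$
$$
\Psi_t:=N\Big[(a+\Lambda'\bar z_t)\cdot\zeta-\tfrac12\zeta\cdot(A'+\Lambda')\zeta\Big],\qquad\zeta=\zeta(Nt,\cdot),
$$
and the bounded drift $v_t:=U_t^{-1}\nabla\Psi_t(\gamma_t)=N\sigma_t^{\mathsf T}(a-\eta_t)$. With $t_*:=1-1/N$, let
\begin{equation}\label{eq:L}
\mathcal L:=\int_0^{t_*}v\cdot db-\frac12\int_0^{t_*}|v|^2dt=\Psi_{t_*}(\gamma_{t_*})-\int_0^{t_*}\Upsilon_t(\gamma_t)\,dt,
\end{equation}
where $\Upsilon:=\partial_t\Psi+\frac12\Delta\Psi+\frac12|\nabla\Psi|^2$. The second equality is It\^o's formula. Define $F_N>0$ by
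$$
F_N^2:=e^{\mathcal L}\,p_1(x,x)/p_{1/N}(\gamma_{t_*},x).
$$
The last expression in \eqref{eq:L} involves only ordinary time integrals of smooth functions. Riemann sums therefore approximate $F_N$ boundedly, together with its gradient. So $F_N\in\mathcal D$, and $D_hF_N$ is given by the chain rule. The measure $\nu:=F_N^2\mu$ coincides with $e^{\mathcal L}\mathbb P_x$ on $\cF_{t_*}$. It is thus a probability measure, under which $db=dB+v\,dt$ on $[0,t_*]$. From now on we work under $\nu$ and on $[0,t_*]$.

\smallskip
\emph{Confinement.} Put $d\tilde B:=dz+N\eta\,dt$. By \eqref{eq:sys},
\begin{equation}\label{eq:OU}
dZ=-N\beta AZ\,dt+d\tilde B,\qquad d\tilde Z=-N\Lambda\tilde Z\,dt+(1-\beta)\,d\tilde B,
\end{equation}
and $Z_0=\tilde Z_0=0$. Let $\tau$ be the first time at which $|Z|=N^{-1/4}\log N$ or $|\tilde Z|=N^{-5/8}\log N$. Before $\tau$ the path stays in the tube, and
\begin{equation}\label{eq:size}
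|Z|\lesssim N^{-1/4},\qquad|z|+|\tilde Z|\lesssim N^{-5/8},\qquad|\eta|\lesssim N^{-3/8}.
\end{equation}
In the tube, $\partial_s\zeta=-a+O(|z|^2)$, $\sigma\sigma^{\mathsf T}=I+O(|z|^2)$ and $\Hess\zeta=O(|z|)$. As $N|z|^2=o(1)$, It\^o's formula gives, before $\tau$,
$$
d\tilde B=\sigma\,dB+\Big[N(\partial_s\zeta+a)+N(\sigma\sigma^{\mathsf T}-I)(a-\eta)+\tfrac12\Delta\zeta\Big]dt=\sigma\,dB+o(1)\,dt .
$$
For $\theta\geq1$, the exponential martingale inequality, applied on successive intervals of length $1/\theta$, shows that
$$
\nu\Big(\sup_t\Big|\int_0^te^{-\theta(t-r)}\sigma_r\,dB_r\Big|>k\theta^{-1/2}\Big)\leq C\theta e^{-k^2/C}.
$$
We use this in \eqref{eq:OU} with $\theta=N\beta A_i$ and $\theta=N\Lambda$, and with $k$ of order $\log N$. It follows that $\nu(\tau<t_*)$ decays faster than any power of $N$. The integrands that enter the entropy and the gradient of $F_N$ are bounded by powers of $N$. Hence the times after $\tau$ contribute $o(1)$ to the expectations below, and we argue before $\tau$.

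\smallskip
\emph{The motion of the frame.} Let $E(s,p)$ be the parallel transport of $u(s)$ to $p$ along the radial geodesic. The matrix $\Xi_t:=U_t^{-1}E(Nt,\gamma_t)$ is orthogonal, $\Xi_0=I$, and $\sigma=\Xi^{\mathsf T}+O(|z|^2)$. It solves the Stratonovich equation $d\Xi=\Xi\circ\varpi$, where $\varpi=E^{-1}\nabla E$. Integrating the curvature along radial geodesics gives, in the coordinates $(s,z)$,
$$
\varpi=\big(\cT_s(z)+O(|z|^2)\big)\,ds+\tfrac12R_{u(s)}(z,dz)+O(|z|^2)\,dz .
$$
Since $R_u$ is antisymmetric, the It\^o correction is $O(|z|)\,dt$. For the same reason,
$$
N|R_u(z,\eta)|=N|R_u(z,\eta-\Lambda z)|\leq CN\Lambda\beta|z||Z|\lesssim N^{-1/8}.
$$
Consequently
\begin{equation}\label{eq:Xi}
d\Xi=N\Xi\,\cT(z)\,dt+o(1)\,dt+o(1)\,dB .
\end{equation}

Write $\equiv$ for equality up to differentials of the form $o(1)\,dt+o(1)\,dB+d(o(1))$, with deterministic bounds that are uniform before $\tau$. The integral of such a differential up to $t\wedge\tau$ is $o(1)$ in $L^2(\nu)$, uniformly in $t$. We claim the following limit of Wong--Zakai type:
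\begin{equation}\label{eq:hom}
d\Xi\equiv\sum_i\Xi\,\Theta_i\,d\tilde B^i+\frac12\sum_i\Xi\,\Theta_i^2\,dt .
\end{equation}

We use correctors. Let $\psi$ be a fixed smooth periodic matrix function, and let $X$ be a scalar process with $dX=-N\theta X\,dt+d\hat X$, where $\theta>0$. The periodic function $S(s):=\int_0^\infty e^{-\theta r}\psi(s+r)\,dr$ satisfies
$$
\theta S-S'=\psi,\qquad|S|\leq C/\theta,\qquad|S-\langle\psi\rangle/\theta|\leq C .
$$
Thus $d(SX)=-N\psi X\,dt+S\,d\hat X$. Suppose that $SX=o(1)$ and that $S\,d\hat X$ has a bounded diffusion coefficient. Expanding $d(\Xi SX)$ with \eqref{eq:Xi} then gives
\begin{equation}\label{eq:corr}
N\Xi\psi X\,dt\equiv\Xi S\,d\hat X+N\Xi\,\cT(z)SX\,dt .
\end{equation}
By \eqref{eq:OU} and \eqref{eq:size}, this applies to each of the following choices.

First take $X=\tilde Z_i$ with $\theta=\Lambda$, or $X=\tilde Z_iZ_j$ with $\theta=\Lambda+\beta A_j$. Then $S=O(\Lambda^{-1})$, the coefficients of $d\hat X$ are bounded, and $N|z||X|=o(1)$. So $N\Xi\psi X\,dt\equiv0$ in both cases.

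Next take $X=\beta Z_i$ and $\theta=\beta A_i$. Then $d\hat X=\beta\,d\tilde B^i$ and $\beta S=A_i^{-1}\langle\psi\rangle+O(\beta)$. Since $N\beta|z||Z|=o(1)$,
$$
N\beta\,\Xi\psi Z_i\,dt\equiv A_i^{-1}\Big(\Xi\langle\psi\rangle\,d\tilde B^i+N\Xi\,\cT(z)\langle\psi\rangle Z_i\,dt\Big).
$$

Last take $X=\beta Z_iZ_j$ and $\theta=\beta(A_i+A_j)$. Then
$$
d\hat X=\beta\big((\sigma\sigma^{\mathsf T})_{ij}\,dt+Z_i\,d\tilde B^j+Z_j\,d\tilde B^i\big).
$$
Since $N|z||Z|^2\lesssim N^{-1/8}$, we get
$$
N\beta\,\Xi\psi Z_iZ_j\,dt\equiv\frac{\delta_{ij}}{2A_i}\,\Xi\langle\psi\rangle\,dt .
$$

Insert $z=\beta Z+\tilde Z$ in \eqref{eq:Xi}. The two linear cases, with $\psi=\cT(e_i)$, give
$$
d\Xi\equiv\sum_i\Xi\,\Theta_i\,d\tilde B^i+\sum_jN\Xi\,\cT(z)\Theta_jZ_j\,dt .
$$
The two quadratic cases, with $\psi=\cT(e_i)\Theta_j$, turn the last sum into $\frac12\sum_j\Xi\,\Theta_j^2\,dt$. This proves \eqref{eq:hom}.

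\smallskip
\emph{The gradient.} Let $h\in H^1_0$ be deterministic. Hessians are read in the frame $U_t$. By the formulas of It\^o and Bochner,
$$
dv=\Hess\Psi\,dB+\big(U^{-1}\nabla\Upsilon+\tfrac12\Ric\,v\big)\,dt .
$$
If the process $\bar z$ is kept frozen, the derivative of \eqref{eq:L} along $h$ is therefore
$$
v_{t_*}\cdot h_{t_*}-\int_0^{t_*}U^{-1}\nabla\Upsilon\cdot h\,dt=\int_0^{t_*}v\cdot\big(\dot h+\tfrac12\Ric\,h\big)\,dt+\int_0^{t_*}(\Hess\Psi)h\cdot dB .
$$
The derivative of $\bar z$ is the running mean $\overline{\sigma h}$, which is adapted and of class $C^1$. It perturbs $\Psi$ by $N\Lambda'\overline{\sigma h}\cdot\zeta$. By It\^o's formula, this perturbs \eqref{eq:L} by $N\int_0^{t_*}\sigma^{\mathsf T}\Lambda'\overline{\sigma h}\cdot dB$. Introduce the symmetric matrix $\mathcal K$ and the process $\Pi$ defined by
$$
\mathcal K:=-\sigma^{\mathsf T}A'\sigma+\sum_k(a-\eta)_k\Hess\zeta^k,\qquad\Pi_t:=\int_0^t\Big(\frac1{2N}\Ric\,v\,dr+\mathcal K\,dB\Big).
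$$
Then $\Hess\Psi=N(\mathcal K-\sigma^{\mathsf T}\Lambda'\sigma)$. Adding the two contributions and integrating by parts, we get
\begin{equation}\label{eq:DL}
\begin{split}
\frac{D_h\mathcal L}N={}&\int_0^{t_*}\Big(\frac vN-\Pi-a_0\Big)\cdot\dot h\,dt+(\Pi_{t_*}+a_0)\cdot h_{t_*}\\
&+\int_0^{t_*}\sigma^{\mathsf T}\Lambda'(\overline{\sigma h}-\sigma h)\cdot dB .
\end{split}
\end{equation}
We square each of the three terms, sum over an orthonormal basis of $H^1_0$, and take expectations.

The first term contributes at most $\E\int_0^{t_*}|v/N-\Pi-a_0|^2dt$. Before $\tau$,
$$
v/N=\Xi a+o(1),\qquad\Ric\,v/N=\Xi\,\Ric_ua+o(1),\qquad\mathcal K=-\Xi A\sigma+o(1).
$$
For periodic $\psi$ we have $\Xi\psi\,dt\equiv\Xi\langle\psi\rangle\,dt$, as one sees by expanding $d(\Xi S/N)$ with $S'=\psi-\langle\psi\rangle$. Hence $d\Pi\equiv\frac12\Xi\langle\Ric_ua\rangle\,dt-\Xi A\,d\tilde B$. Together with \eqref{eq:hom}, this yields
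$$
d(\Xi a_0-\Pi)\equiv\sum_i\Xi(\Theta_ia_0+Ae_i)\,d\tilde B^i+\frac12\Xi\Big(\sum_i\Theta_i^2a_0-\langle\Ric_ua\rangle\Big)dt .
$$
By \eqref{eq:tune}, the process $\Xi a_0-\Pi-a_0$, stopped at $\tau$, has $L^2(\nu)$ norm at most $(2\sqrt n+1)\varepsilon+o(1)$ at each time. Also $\int_0^{t_*}|a(Nt)-a_0|^2dt\leq\varepsilon^2+o(1)$. So the first term contributes at most $(2\sqrt n+2)^2\varepsilon^2+o(1)$.

For the second term, note that $\sum_h(\xi\cdot h_{t_*})^2\leq|\xi|^2/N$ for all $\xi\in\R^n$. As $\E|\Pi_{t_*}|^2$ is bounded, this term contributes $O(1/N)$.

For the third term, extend $h$ by $0$ and $\sigma$ by $\sigma_0$ to negative times. Then
$$
(\overline{\sigma h}-\sigma h)_t=\int_{-\infty}^tN\kappa e^{-N\kappa(t-r)}(\sigma_rh_r-\sigma_th_t)\,dr .
$$
We have $\sum_h|h_t-h_r|^2\leq n|t-r|$ and $\sum_h|h_t|^2\leq n$. With \eqref{eq:size} and \eqref{eq:Xi}, this gives
$$
\E\sum_h|\sigma_rh_r-\sigma_th_t|^2\lesssim|t-r|+N^{3/4}|t-r|^2+N^{-1}.
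$$
The diagonal entries of the kernel are exponential densities with mean of order $N^{-3/4}$. By Jensen's inequality, $\E\sum_h|\overline{\sigma h}-\sigma h|^2\lesssim N^{-3/4}$. Since $|\Lambda'|^2=O(N^{1/2})$, It\^o's isometry shows that the third term contributes $\lesssim N^{-1/4}$.

\smallskip
\emph{Conclusion.} We have shown that $\E\,\Gamma(\mathcal L)\leq(C_n\varepsilon^2+o(1))N^2$. From $|\nabla\log p_{1/N}|\leq CN$ we also get $\Gamma(\log p_{1/N}(\gamma_{t_*},x))\leq CN$. Since $\int\Gamma(F_N)\,d\mu=\frac14\E\,\Gamma(\log F_N^2)$, the bound on the energy follows. On the other hand $p_{1/N}\leq CN^{n/2}$ and $|v|/N=|a|+o(1)$ before $\tau$. By \eqref{eq:tune},
$$
\Ent_\mu(F_N^2)\geq\frac12\E\int_0^{t_*}|v|^2dt-C\log N\geq\Big(\frac{(1-\varepsilon)^2}2-o(1)\Big)N^2 ,
$$
which is the bound on the entropy.
\end{proof}

\end{document}
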